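# The Shapes of Mixed-State Coordination Regions in Quantum Multiple-Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple-access network, senders with independent sources transmit qubits to a receiver so that the network reaches a prescribed joint state. Nator and Pereg showed that for a pure state the rate region is a rectangle: each sender pays her own entropy, whatever the other does. We determine how much of this survives for mixed states.

1. For any fixed number of senders with source entropy $h$ each, the limits of the rate regions divided by $h$ are exactly the convex sets permitted by time sharing and Schumacher compression. In one two-sender example, either rate can be $O(\log h)$, yet their sum is at least $h-O(\log h)$.
2. For a pure state delivered with heralded probability $\eta$, the two-sender region is bounded by a hyperbola. We find the region exactly with sender–receiver entanglement, and to within one qubit per sender without it.
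3. Unlimited entanglement among all nodes does not restore the rectangle. For some two-sender targets, either rate can be $O(\log h)$, yet their product is $\Omega(h)$.

## I. Introduction

Coordination theory asks how much communication a network needs in order to reach a prescribed joint state [1]–[3]. In the multiple-access network, $K$ senders hold independent sources with reference systems $A_1,\dots,A_K$. Sender $k$ transmits qubits at rate $Q_k$ to a receiver, Charlie, who produces a system $C$. The result should approach many copies of a target state $\omega_{A_1\cdots A_KC}$. This is the situation at the middle station of a quantum repeater. We ask whether the links of such a network can be optimized one at a time.

*Pure-state coordination.* Nator and Pereg [1, Thm. 4] solved the case of two senders and a pure target for which $\omega_{A_1A_2}$ is a product. The achievable rates are
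$$Q_1\ge H(A_1),\qquad Q_2\ge H(A_2).\tag{1}$$
We call such a product of half-lines a *rectangle*. Their theorem is tight, so any improvement must relax purity, which typically fails once the receiver is noisy or discards a system. For mixed targets the rates (1) remain achievable. One might hope that the optimal region is still close to a rectangle, with a lower corner.

*Related problems.* The closest earlier results are the following.

1. **Classical channel simulation.** Kurri et al. [4] gave a single-letter region for independent classical sources and classical messages. Their example, in which the receiver reads both sources at one random position, already has a non-rectangular region. Nema, Sreekumar and Berta [5] treated the one-shot problem.
2. **Simultaneous messages without shared randomness.** Gavinsky, Kempe, Regev and de Wolf [6] gave a search problem on $h$-bit inputs that costs $O(\log h)$ bits with shared randomness and $\Omega(h^{1/3})$ qubits without it. They show that the probabilities of identifying two independent states essentially multiply. Jain and Klauck [7] proved direct-sum theorems for senders who share resources only with the receiver.
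3. **Simultaneous messages with entanglement.** Jain and Klauck [7] also separated entangled simultaneous messages exponentially from deterministic one-way communication, using a partial function. Such a separation needs correlated inputs, which the present network excludes.

*Mixed-state coordination.* Suppose all sources have entropy $h$. Time sharing makes the region convex, and Schumacher compression makes rates above $h$ useless. Our first result is that, to leading order in $h$, there is no other restriction. In particular, there are two-sender targets for which $(O(\log h),h)$ and $(h,O(\log h))$ are achievable, while every code has
$$Q_1+Q_2\ge h-O(\log h).$$
Time sharing between the two corners is always available, so this is as far from a rectangle as a region with these corners can be.

Our second result concerns a repeater that receives the pure state of [1] with probability $\eta$ and otherwise announces a failure. With unlimited entanglement between each sender and Charlie, and sources of positive entropy, the region is exactly
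$$\prod_{k=1}^K\min\Big\{1,\frac{Q_k}{H(A_k)}\Big\}\ge\eta .$$

Both effects exploit the absence of shared randomness between the senders. Our third result is that an exponential gap remains when all nodes share arbitrary entanglement. We give targets with the same two corners as above for which
$$Q_1Q_2=\Omega(h).$$

The first construction applies the random-position idea of [4], [6] to Reed–Solomon codewords. Its converse uses a collision estimate as in quantum leftover hashing [8]. The second converse uses a truncated form of the semidefinite program for quantum Doeblin coefficients [9]. The third uses the small spectral norm of the inner-product matrix, in the spirit of two-source extraction [10]. The first and third rest on a splitting lemma, which is a variant of the substate theorem [11] built on the Nussbaum–Szkoła distribution [12].

Section II gives the model and the results, and Section III draws a consequence for simultaneous messages. Section IV collects two tools. Sections V–VII contain the proofs, and Section VIII concludes.

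## II. Model Definitions and Results

All systems are finite-dimensional, $\log$ is base two, and $\mathbf 1$ is the all-ones vector. We use standard facts about entropy and trace distance from [13]. The distance $\operatorname{dist}$ between rate regions is the Hausdorff distance in the maximum norm.

### A. Multiple-access network

A *target* is a state $\omega_{A_1\cdots A_KC}$ whose marginal on $A_1\cdots A_K$ is $\bigotimes_k\omega_{A_k}$. It is *classical* if it is diagonal in the standard product basis. Let $\phi_k$ be a purification of $\omega_{A_k}$ on $A_k\bar A_k$. Sender $k$ holds the part $\bar A_k^n$ of $\phi_k^{\otimes n}$.

**Definition 1.** A code of length $n$ and rates $Q_1,\dots,Q_K$ consists of:

1. a pre-shared state on $T_0T_1\cdots T_K$, independent of the sources;
2. encoding channels $\bar A_k^nT_k\to M_k$, where $\dim M_k\le2^{nQ_k}$;
3. a decoding channel $M_1\cdots M_KT_0\to C^n$.

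Its error is $\frac12\|\hat\rho-\omega^{\otimes n}\|_1$, where $\hat\rho$ is the final state of $A_1^n\cdots A_K^nC^n$.

The code is *unassisted* if the systems $T_j$ are trivial. It is *link-assisted* if the pre-shared state is a product of $K$ states, one between each sender and Charlie. It is *fully assisted* if that state is arbitrary.

**Definition 2.** A vector $Q$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code has rates $Q_k+\delta$ and error at most $\varepsilon$. The achievable vectors in the three models form closed sets
$$\mathcal Q(\omega)\subseteq\mathcal Q_{\rm link}(\omega)\subseteq\mathcal Q_{\rm all}(\omega).$$

*Remark 1.* In [1], sender $k$ prepares $A_k^nM_k$ herself. Without assistance this gives the same region. Her marginal on $A_k^n$ must be $\varepsilon$-close to $\omega_{A_k}^{\otimes n}$, so by Uhlmann's theorem a channel on $\bar A_k^n$ reproduces her state to within $\sqrt{2\varepsilon}$. Conversely, she can prepare $\phi_k^{\otimes n}$ herself.

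### B. Shapes

**Definition 3.** A *shape* is a set $\mathcal K=\mathcal K_0+\mathbb R_+^K$, where $\mathcal K_0\subseteq[0,1]^K$ is nonempty, compact and convex. It is *rational* if $\mathcal K_0$ can be taken to be a polytope with rational vertices.

*Remark 2.* If $H(A_k)=h>0$ for all $k$, then $\mathcal Q(\omega)/h$ is a shape. It is convex by time sharing. Any rate above $h$ can be lowered to $h$, since the sender can Schumacher-compress her source and let Charlie run her encoder. Finally, $h\mathbf 1$ is achievable, because $\omega$ arises from $\bigotimes_k\phi_k$ by a channel on $\bar A_1\cdots\bar A_K$.

**Theorem 1.** Fix $K\ge2$ and a rational shape $\mathcal K$. There is a constant $c=c(\mathcal K)$, and there are classical targets $\omega$ with uniform sources of arbitrarily large common entropy $h$, such that
$$\operatorname{dist}\big(\mathcal Q(\omega),\,h\mathcal K\big)\le c\log h,\qquad \operatorname{dist}\big(\mathcal Q_{\rm link}(\omega),\,\tfrac h2\mathcal K\big)\le c\log h .$$

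The proof is in Section V. The factor $\frac12$ comes from superdense coding. Rational shapes are dense among shapes, and a closed limit of shapes is a shape. Together with Remark 2, this gives a complete description.

**Corollary 2.** Fix $K\ge2$. A closed set is a limit of regions $\mathcal Q(\omega)/h$, for targets whose sources have a common entropy $h>0$, if and only if it is a shape.

**Example 1** (Polynomial evaluation). Let $X_1,X_2$ be uniform polynomials of degree less than $m$ over $\mathbb F_q$, with $q$ chosen as in Section V, so that $h=m\log q$ and $\log q=O(\log h)$. Let
$$C=\big(R,X_1(R),X_2(R)\big)$$
for a uniform $R\in\mathbb F_q$. If one sender transmits her whole polynomial, the other can choose $R$ and send $2\log q$ bits. If the senders could agree on $R$, each would need at most $2\log q$ bits. Nevertheless, Lemmas 6 and 8 show that every point of $\mathcal Q(\omega)$ satisfies
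$$Q_1+Q_2\ge h-3\log q-1 .$$

### C. Lossy repeater

Let $C$ be $\bar A_1\cdots\bar A_K$ extended by an orthogonal failure flag $|e\rangle$. For $0<\eta\le1$, define
$$\omega^\eta=\eta\bigotimes_k\phi_k+(1-\eta)\Big(\bigotimes_k\omega_{A_k}\Big)\otimes|e\rangle\langle e| .$$

**Theorem 3.** Suppose $H(A_k)>0$ for all $k$. Then
$$\mathcal Q_{\rm link}(\omega^\eta)=\Big\{Q\in\mathbb R_+^K:\ \prod_k\min\{1,Q_k/H(A_k)\}\ge\eta\Big\}.$$
Without assistance, $\mathcal Q_{\rm link}(\omega^\eta)+\mathbf 1\subseteq\mathcal Q(\omega^\eta)\subseteq\mathcal Q_{\rm link}(\omega^\eta)$.

The proof is in Section VI. For $K=2$ and $\eta=1$, the formula reduces to (1).

**Example 2** (Square-root law). Let each of two senders hold halves of $h$ EPR pairs. With link assistance, either rate can be lowered to $\eta h$. The least common rate is $\sqrt\eta\,h$.

### D. Entangled senders

Let $q$ be a large power of two, $\ell=30\log q$ and $L=q\ell$. Alice holds $X=(X_1,\dots,X_L)$ and Bob holds $Y=(Y_1,\dots,Y_L)$. All entries are independent and uniform in $\mathbb F_q^8$, so each source has entropy
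$$h=8L\log q=240\,q\log^2q .$$
Two vectors $a,b$ *match* if $\sum_ja_jb_j=1$. A list is *good* if no vector matches more than $2\ell$ of its entries.

Define the target $\omega^{(q)}$ as follows. If both lists are good, then $C$ equals each tuple $(r,X_r,s,Y_s)$ in which $X_r$ matches $Y_s$ with probability $1/(2\ell L)$. These probabilities sum to at most one. In all remaining cases, $C=\perp$.

**Theorem 4.** There are absolute constants $c,c'>0$ such that, for all large $q$:

1. $(c\log h,\,h)$ and $(h,\,c\log h)$ belong to $\mathcal Q(\omega^{(q)})$;
2. every $(Q_1,Q_2)\in\mathcal Q_{\rm all}(\omega^{(q)})$ satisfies $Q_1Q_2\ge c'h$.

The proof is in Section VII.

## III. Simultaneous Messages

The converse of Theorem 4 uses only that Charlie often finds a matching pair. It therefore applies to a search problem: given the uniform lists $X$ and $Y$, output some $(r,X_r,s,Y_s)$ in which $X_r$ matches $Y_s$.

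**Corollary 5.** This problem has a deterministic one-way protocol in either direction with $O(\log h)$ bits and success probability $1-o(1)$. Any simultaneous protocol with messages of $n_1$ and $n_2$ qubits and success probability at least $1/4$ has $n_1n_2=\Omega(h)$, even if the three parties share arbitrary entanglement.

For the one-way protocol, one player sends a single entry. The other fails to match it with probability at most $q^{-8}+e^{-\ell}$. The lower bound is Proposition 9 with $I_k\le2n_k$. It is tight for the search problem, since by the birthday estimate $O(\sqrt q)$ entries from each player suffice.

*Remark 3.* The bound does not follow from the no-signalling principle alone. The matrix of probabilities with which $\omega^{(q)}$ selects $(r,s)$ has row and column sums at most $1/L$. It can thus be completed to a coupling of two uniform indices. A no-signalling box between the senders can output these indices, along with two individually uniform bits whose parity says whether to declare $\perp$. With this box, both rates are $O(\log h)$.

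## IV. Common Tools

### A. Reduction to a single use

A *single-use protocol* is a code with $n=1$ and messages of unrestricted size. We take its pre-shared state to be pure by giving Charlie the purifying system, one for each link in the link-assisted model. Let $F_k$ consist of $M_k$ and all pre-shared systems other than $T_k$. Put
$$I_k=I(A_k;F_k),$$
evaluated after sender $k$ alone has acted.

In the unassisted and link-assisted models, let $U_k$ be $M_k$ together with Charlie's end of link $k$. The pairs $A_kU_k$ are then in a product state, and $I_k=I(A_k;U_k)$.

For a classical target, we let each sender first measure her source and let Charlie measure his output. This dephases the final state and leaves the target unchanged, so it does not increase the error.

**Lemma 6.** A code of length $n$, rates $Q_k$ and error $\varepsilon$ yields $n$ single-use protocols in the same model, each with error at most $\varepsilon$. The average of $I_k$ over these protocols is at most $2Q_k$. For a classical target without assistance, it is at most $Q_k$.

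*Proof.* In protocol $i$, each sender places her source in position $i$ and prepares the other $n-1$ copies herself. Charlie outputs $C_i$. Since the copies are independent,
$$\sum_iI(A_{k,i};F_k)\le I(A_k^n;F_k).$$
The source is independent of the pre-shared systems, so the right side is at most $2\log\dim M_k$. For a classical source without assistance, it is at most $H(M_k)\le\log\dim M_k$. ∎

### B. Splitting a measurement

The next lemma removes from each measurement projector an operator of small norm. The remainder corresponds to the event that an observer knows much about the outcome.

**Lemma 7.** Let $\psi$ be a unit vector on $EF$, let $\{P_w\}$ be a projective measurement on $E$ with at most $D$ outcomes, and call its outcome $W$. There is a positive random variable $t$ with
$$\mathbb E\log\frac1t=H(W|F),\qquad\mathbb E\,\frac1t\le D,$$
such that the following holds. For every $\kappa>0$, there are operators $Z_w=P_wZ_w$ on $E$ with $\|Z_w\|\le\sqrt\kappa/2$, for which $\tilde\psi=\sum_wZ_w\psi$ satisfies
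$$\|\tilde\psi\|\le1,\qquad\langle\psi|\tilde\psi\rangle=\mathbb E\frac{\kappa}{\kappa+t},\qquad\sum_w\|(P_w-Z_w)\psi\|^2=\mathbb E\Big(\frac t{\kappa+t}\Big)^2 .$$

*Proof.* Take Schmidt decompositions with positive coefficients,
$$\psi=\sum_i\sqrt{\lambda_i}\,|a_i\rangle|b_i\rangle,\qquad P_w\psi=\sum_j\sqrt{\mu_{wj}}\,|e_{wj}\rangle|f_{wj}\rangle .$$
The vectors $|e_{wj}\rangle|b_i\rangle$ are orthonormal, and
$$\psi=\sum_{w,j,i}\sqrt{\mu_{wj}}\,\langle b_i|f_{wj}\rangle\,|e_{wj}\rangle|b_i\rangle.\tag{2}$$
Give $(w,j,i)$ probability $\mu_{wj}|\langle b_i|f_{wj}\rangle|^2$, and set $t=\mu_{wj}/\lambda_i$. The marginals of $(w,j)$ and of $i$ are $\mu_{wj}$ and $\lambda_i$. Hence $\mathbb E\log(1/t)=H(WF)-H(F)$. Moreover,
$$\mathbb E\,\frac1t=\sum_{w,j,i}\lambda_i|\langle b_i|f_{wj}\rangle|^2\le D .$$

Define
$$Z_w=\sum_{j,i}\frac{\kappa\sqrt t}{\kappa+t}\,\langle b_i|f_{wj}\rangle\,|e_{wj}\rangle\langle a_i| .$$
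Then $Z_w\psi$ consists of the terms of (2) with label $w$, each multiplied by $\kappa/(\kappa+t)$. This gives the three relations.

To bound the norm, put $g_x(y)=\sqrt x\,e^{-xy}$. Then $\int_0^\infty g_x(y)^2dy=\frac12$, and
$$\frac{\kappa\sqrt t}{\kappa+t}=\sqrt\kappa\int_0^\infty g_{\mu_{wj}}(y)\,g_{\kappa\lambda_i}(y)\,dy .$$
For fixed $w$, the matrix $(\langle b_i|f_{wj}\rangle)_{j,i}$ is a contraction. For unit vectors $u,v$, write $u_j=\langle e_{wj}|u\rangle$ and $v_i=\langle a_i|v\rangle$. By Cauchy–Schwarz,
$$|\langle u|Z_w|v\rangle|\le\sqrt\kappa\int_0^\infty\Big(\sum_j|u_j|^2g_{\mu_{wj}}^2\Big)^{1/2}\Big(\sum_i|v_i|^2g_{\kappa\lambda_i}^2\Big)^{1/2}dy\le\frac{\sqrt\kappa}2 .\qquad∎$$

## V. Shape Analysis

We prove Theorem 1.

### A. The target

Let $J$ be a common denominator of the vertices of $\mathcal K_0$, and let
$$\mathcal U=\{u\in\{0,\dots,J\}^K:\ u/J\in\mathcal K\}.$$
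This set is upward closed in the grid and contains $J\mathbf 1$. Also $\mathcal K=\operatorname{conv}(\mathcal U/J)+\mathbb R_+^K$.

Let $m$ be a large multiple of $J$, and put $\gamma=m^{-2K-1}$. Let $q$ be the least power of two with
$$q\ge(m/\gamma)^{2^K+1}.\tag{3}$$
Source $X_k$ is uniform on $\mathbb F_q^m$, so $h=m\log q$ and $\log q=O(\log h)$. For $0\le j\le J$, let $X_k^{[j]}$ be the polynomial whose coefficients are the first $jm/J$ symbols of $X_k$.

The output $C$ has one component $C_v$ for each grid point $v\notin\mathcal U$. Let $S_v=\{k:v_k<J\}$, which is nonempty. For $k\in S_v$, write $W_k=X_k^{[v_k+1]}$.

- If $S_v=\{k\}$, set $C_v=W_k$.
- Otherwise, draw $(R_k)_{k\in S_v}$ uniformly subject to $\sum_kR_k=0$ in $\mathbb F_q$, and set $C_v=(R_k,W_k(R_k))_{k\in S_v}$.

The draws are independent for different $v$ and independent of the sources. Example 1 is the case $K=2$, $J=1$, with $(0,0)$ the only point outside $\mathcal U$.

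### B. Achievability proof

Fix $u\in\mathcal U$. Sender $k$ transmits $X_k^{[u_k]}$. Since $\mathcal U$ is upward closed, each $v\notin\mathcal U$ has an index $k^*$ with $u_{k^*}>v_{k^*}$. Then $k^*\in S_v$, and Charlie knows the corresponding polynomial $W_{k^*}$.

If $S_v=\{k^*\}$, he outputs it. Otherwise, every other $k\in S_v$ draws a uniform $R_k$ and sends $(R_k,W_k(R_k))$. Charlie solves $\sum_kR_k=0$ for $R_{k^*}$ and evaluates $W_{k^*}$ there.

This produces the target exactly, with at most $u_kh/J+2(J+1)^K\log q$ bits from sender $k$. Time sharing gives
$$h\mathcal K+\big(2(J+1)^K\log q\big)\mathbf 1\subseteq\mathcal Q(\omega).$$
Superdense coding gives the same inclusion for $2\mathcal Q_{\rm link}(\omega)$.

### C. Converse proof

We first show that each component forces some sender to reveal almost all of her polynomial.

**Lemma 8.** Let $2\le s\le K$, and let $m$ be large in terms of $K$. Let $W_1U_1,\dots,W_sU_s$ be independent classical-quantum pairs, where each $W_k$ is a polynomial of degree less than $m$ over $\mathbb F_q$. Suppose a measurement on $U_1\cdots U_s$ has outcome $(r_k,a_k)_k$. Suppose that, jointly with the polynomials, this outcome is within total variation $\gamma$ of $(R_k,W_k(R_k))_k$, where $R$ is an independent uniform zero-sum tuple. Then
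$$H(W_k|U_k)\le3\log q+1\quad\text{for some }k.$$

*Proof.* Suppose the inequality fails for every $k$. Steps 1 and 2 concern a single sender, and we omit her index.

*Step 1: a part of the state in which $W$ is hard to guess.* Purify the pair to a vector $\psi$ on $EU$, with projectors $P_w$ on $E$ that read $W$. Apply Lemma 7 with $D=q^m$ and $\kappa=1/q$.

If $t>\kappa$, then $\log(1/t)<\log q$. For every $t$, we have $\log(1/t)\le\log D+1/(Dt)$. Therefore
$$3\log q+1<H(W|U)\le\log q+\Pr[t\le\kappa]\,m\log q+1 .$$
Thus $\Pr[t\le\kappa]>2/m$, and
$$\langle\psi|\tilde\psi\rangle\ge\tfrac12\Pr[t\le\kappa]\ge1/m.\tag{4}$$
Let $\rho$, $\tilde\rho$ and $\tilde\rho_w$ be the marginals on $U$ of $\psi$, $\tilde\psi$ and $P_w\tilde\psi=Z_w\psi$. Then $\tilde\rho=\sum_w\tilde\rho_w$ and $\tilde\rho_w\le\rho/(4q)$.

*Step 2: few values are predictable.* Put $\sigma=\rho+\tilde\rho$, so that $\operatorname{Tr}\sigma\le2$. For Hermitian operators on the support of $\sigma$, define
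$$\langle O,O'\rangle_\sigma=\operatorname{Tr}\,O\sigma^{-1/2}O'\sigma^{-1/2}.$$
This inner product is nonnegative on positive operators. If $0\le O\le b\sigma$, then $\|O\|_\sigma^2\le b\operatorname{Tr}O$.

Let $\tilde\rho_{ra}=\sum_{w:\,w(r)=a}\tilde\rho_w$. Distinct polynomials agree on at most $m-1$ points, so
$$\sum_{r,a}\|\tilde\rho_{ra}\|_\sigma^2\le q\sum_w\|\tilde\rho_w\|_\sigma^2+(m-1)\|\tilde\rho\|_\sigma^2\le m .$$

For $\theta>0$, let $\Delta_{ra}$ be the positive part of $\tilde\rho_{ra}-\theta\sigma$, and let $\Pi$ be its support projector. Cauchy–Schwarz and $\operatorname{Tr}\Pi\sigma^{1/2}\Pi\sigma^{1/2}\le\operatorname{Tr}\Pi\sigma$ give
$$\operatorname{Tr}\Delta_{ra}\le\|\tilde\rho_{ra}\|_\sigma\sqrt{\operatorname{Tr}\Pi\sigma}-\theta\operatorname{Tr}\Pi\sigma\le\frac{\|\tilde\rho_{ra}\|_\sigma^2}{4\theta}.$$
Consequently,
$$\tilde\rho_{ra}\le\theta\sigma+\Delta_{ra},\qquad\sum_{r,a}\operatorname{Tr}\Delta_{ra}\le m/\theta.\tag{5}$$

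*Step 3: predictable points rarely sum to zero.* Let $\beta_j=(m/\gamma)^{2^j-1}$, and use $\theta_k=\gamma/\beta_{k-1}$ for sender $k$. Then $\prod_{k\le j}(m/\theta_k)=\beta_j$.

Call $r$ *popular* if $\sum_a\operatorname{Tr}\Delta^{(s)}_{ra}>\theta_s$. By (5) and (3), the number of popular points is at most
$$m/\theta_s^2=\beta_s/\gamma\le\gamma q .$$

Let $\Lambda_{r,a}$ be the measurement operators, where $r$ and $a$ are now $s$-tuples. Let $P^{(k)}_{r_ka_k}$ project onto the event $W_k(r_k)=a_k$. Define
$$\Gamma={\sum_{r,a}}'\ \Lambda_{r,a}\otimes\bigotimes_kP^{(k)}_{r_ka_k},$$
where the sum is restricted to zero-sum $r$ with $r_s$ not popular. Then $0\le\Gamma\le1$.

Write $\Psi=\bigotimes_k\psi_k$ and $\tilde\Psi=\bigotimes_k\tilde\psi_k$. Since $R_s$ is uniform, the hypothesis gives
$$\langle\Psi|1-\Gamma|\Psi\rangle\le2\gamma.\tag{6}$$

Applying (5) to one factor at a time yields
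$$\bigotimes_k\tilde\rho^{(k)}_{r_ka_k}\le\sum_{j=1}^s\Big(\bigotimes_{k<j}\Delta^{(k)}_{r_ka_k}\Big)\otimes\theta_j\sigma^{(j)}\otimes\Big(\bigotimes_{k>j}\tilde\rho^{(k)}\Big)+\bigotimes_k\Delta^{(k)}_{r_ka_k}.$$
We pair this with $\Lambda_{r,a}$ and sum over the allowed $(r,a)$.

In term $j$, bound each $\Delta^{(k)}_{r_ka_k}$ by its sum over all $r_k,a_k$. The result no longer depends on $(r,a)$. Since $\sum\Lambda_{r,a}\le1$, this term contributes at most $2\theta_j\beta_{j-1}=2\gamma$.

In the last term, use $\Lambda_{r,a}\le1$. The point $r_s$ is determined by $r_1,\dots,r_{s-1}$ and is not popular. This term therefore contributes at most $\beta_{s-1}\theta_s=\gamma$. Altogether,
$$\langle\tilde\Psi|\Gamma|\tilde\Psi\rangle\le(2s+1)\gamma.\tag{7}$$

By (4), (6), (7) and Cauchy–Schwarz,
$$m^{-K}\le|\langle\Psi|\Gamma|\tilde\Psi\rangle|+|\langle\Psi|1-\Gamma|\tilde\Psi\rangle|\le\sqrt{(2s+1)\gamma}+\sqrt{2\gamma}.$$
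The right side is $O(m^{-K-1/2})$, which is a contradiction for large $m$. ∎

Now consider an unassisted or link-assisted single-use protocol for the target, with error at most $\gamma$. Let $u_k$ be the largest $j$ such that
$$H(X_k^{[j]}|U_k)\le3\log q+1 .$$

We claim that $u\in\mathcal U$. Otherwise the target has a component $C_u$, and all its polynomials satisfy $H(W_k|U_k)>3\log q+1$. The systems $U_k$ with $k\notin S_u$ are independent of these pairs and can be absorbed into Charlie's measurement. If $|S_u|\ge2$, this contradicts Lemma 8. If $|S_u|=1$, it contradicts Fano's inequality, which gives $H(W_k|U_k)\le1+\gamma m\log q$.

Since $I_k\ge u_kh/J-3\log q-1$, we obtain
$$(I_1,\dots,I_K)+(3\log q+1)\mathbf 1\in h\mathcal K .$$
The set $h\mathcal K$ is closed, convex and upward closed. By Lemma 6, it contains both $\mathcal Q(\omega)+(3\log q+1)\mathbf 1$ and $2\mathcal Q_{\rm link}(\omega)+(3\log q+1)\mathbf 1$. This proves Theorem 1. ∎

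## VI. Lossy Repeater Analysis

We prove Theorem 3.

### A. Achievability proof

Given $Q$ in the stated set, choose $p_k\le\min\{1,Q_k/H(A_k)\}$ with $\prod_kp_k=\eta$. Pass source $k$ through an erasure channel that delivers it with probability $p_k$, and call the output $U_k$. Charlie outputs all the sources if none is erased, and outputs $|e\rangle$ otherwise. This produces $\omega^\eta$.

By the quantum reverse Shannon theorem [14], a channel acting on an i.i.d. source can be simulated with unlimited entanglement at any qubit rate above half the mutual information between reference and output. Here that quantity is $\frac12I(A_k;U_k)=p_kH(A_k)$.

Without assistance, the sender applies the erasure channel herself and Schumacher-compresses its output. The rate is $H(U_k)\le p_kH(A_k)+1$.

### B. Converse proof

Consider a link-assisted single-use protocol with error at most $\varepsilon$. Purify each pair $A_kU_k$ by a system $G_k$, and let $\rho_k$ be the state of $A_kG_k$. Fix $\nu>2$, and define
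$$p_k=\min\Big\{\operatorname{Tr}\rho_kO:\ 0\le O\le\nu,\ \ \operatorname{Tr}_{A_k}[(\omega_{A_k}\otimes1)O]\ge1_{G_k}\Big\}.\tag{8}$$
The choice $O=1$ shows that $0\le p_k\le1$. The cutoff $\nu$ keeps the estimates below independent of $\dim G_k$.

*The product of the $p_k$ is large.* Let $O=\bigotimes_kO_k$ be the product of the minimizers. Dilate Charlie's channel to an isometry, and let $\Psi$ be the final pure state. Let $\Psi_1$ be its projection onto the event that the flag is absent. Let $\Psi_2$ be its projection onto $\bigotimes_k\phi_k$ on $A_1\cdots A_KC$. The error bound gives
$$\|\Psi_1-\Psi_2\|^2\le\varepsilon,\qquad\|\Psi_2\|^2\ge\eta-\varepsilon .$$
In $\Psi_2$, the references are in the state $\bigotimes_k\omega_{A_k}$ and are in a product with $G_1\cdots G_K$. The constraints in (8) thus give $\langle\Psi_2|O|\Psi_2\rangle\ge\|\Psi_2\|^2$. Since $O$ commutes with the flag projector and $\|O\|\le\nu^K$,
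$$\prod_kp_k=\langle\Psi|O|\Psi\rangle\ge\langle\Psi_1|O|\Psi_1\rangle\ge\eta-\varepsilon-2\nu^K\sqrt\varepsilon.\tag{9}$$

*Each $p_k$ costs information.* We omit the index $k$. Program (8) is strictly feasible at $O=2$. By semidefinite duality, there are $\zeta_G\ge0$ and $\Delta_{AG}\ge0$ with
$$\omega_A\otimes\zeta\le\rho+\Delta,\qquad p=\operatorname{Tr}\zeta-\nu\delta,\qquad\delta=\operatorname{Tr}\Delta .$$
Taking traces gives $\operatorname{Tr}\zeta\le1+\delta$. As $p\ge0$, it follows that $\delta\le1/(\nu-1)$.

The state $\rho'=(\rho+\Delta)/(1+\delta)$ is within trace distance $\delta$ of $\rho$. It has the form
$$\rho'=p'\,\omega_A\otimes\hat\zeta+(1-p')\tau,\qquad p'=\frac{p+\nu\delta}{1+\delta}\ge p,$$
for some states $\hat\zeta$ and $\tau$.

The function $f=H(A)+H(A|G)$ is concave and nonnegative on states. It equals $2H(\omega_A)$ on $\omega_A\otimes\hat\zeta$. Hence $f(\rho')\ge2pH(\omega_A)$. By purity of $AUG$, we have $f(\rho)=I(A;U)$.

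The Alicki–Fannes–Winter inequality [15] bounds the change in $H(A|G)$, and in $H(A)$, by a function of the trace distance and $\dim A$ alone, which vanishes with the distance. Therefore
$$I_k\ge2p_kH(A_k)-\xi_\nu,\tag{10}$$
where $\xi_\nu$ depends only on $\nu$ and the source dimensions, and $\xi_\nu\to0$ as $\nu\to\infty$.

Apply (9) and (10) to the protocols of Lemma 6, and let $\bar p_k$ be the average of $p_k$ over them. The geometric mean is concave, so the numbers $\bar p_k\in[0,1]$ also satisfy (9). The rates of the code obey $Q_k\ge\bar p_kH(A_k)-\xi_\nu/2$. Let $\varepsilon$ and the rate slack of Definition 2 tend to zero, and then let $\nu\to\infty$. This proves Theorem 3. ∎

## VII. Entangled Senders Analysis

We prove Theorem 4.

### A. Achievability proof

Alice sends a bit saying whether $X$ is good, a uniform index $r$, and the entry $X_r$. Bob sends $Y$. If both lists are good, Charlie outputs $(r,X_r,s,Y_s)$ with probability $1/(2\ell)$ for each of the at most $2\ell$ matching indices $s$. In all remaining cases he outputs $\perp$.

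This produces the target exactly, with $O(\log h)$ bits from Alice and $h$ bits from Bob. Exchanging their roles gives the other corner.

### B. Converse proof

A nonzero vector matches a uniform entry with probability $1/q$, and the zero vector matches nothing. By the Chernoff and union bounds, a list fails to be good with probability at most $q^8e^{-\ell/3}\le q^{-2}$. Hence, for large $q$,
$$\Pr[C\ne\perp]\ge\frac{L^2}{2\ell L}\Big(\frac{1-q^{-8}}q-\frac2{q^2}\Big)\ge\frac13 .$$
Every single-use protocol with error at most $1/12$ therefore satisfies the hypothesis of the next proposition.

**Proposition 9.** Suppose that, with probability at least $1/4$, a fully assisted single-use protocol outputs $(r,a,s,b)$ such that $a=X_r$, $b=Y_s$ and $a$ matches $b$. Then, for large $q$, we have $I_1I_2\ge c_0h$, where $c_0>0$ is an absolute constant.

*Proof.* Let $\Psi_0$ be the pre-shared pure state. Dilate Alice's encoding on input $x$ to an isometry $V_x$, and put
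$$V=2^{-h/2}\sum_x|x\rangle\otimes V_x:\quad T_1\to E_1M_1 .$$
Here $E_1$ contains the register $x$ and everything Alice keeps. Define $V':T_2\to E_2M_2$ in the same way for Bob, and let $\Psi=(V\otimes V')\Psi_0$.

Let $P_{ra}$ on $E_1$ and $P'_{sb}$ on $E_2$ project onto $x_r=a$ and $y_s=b$, respectively. Then
$$V^\dagger P_{ra}V=q^{-8}\,1_{T_1}.\tag{11}$$
By adding a pure ancilla to $T_0$, we may take Charlie's measurement operators $\Lambda_{rasb}$ to be orthogonal projectors. Success is then described by the projector
$$\Gamma=\sum_{r,s}\ \sum_{a,b\text{ match}}\Lambda_{rasb}\otimes P_{ra}\otimes P'_{sb},\qquad\|\Gamma\Psi\|\ge\tfrac12 .$$

*Step 1: few entries are revealed.* Let $F$ be the complement of $E_1$ in $\Psi$. Bob's operation is an isometry, so $I(X;F)=I_1$. For each $r$, apply Lemma 7 to $\{P_{ra}\}_a$ with $D=q^8$ and $\kappa=q^{-6}$. Put $N_{ra}=P_{ra}-Z_{ra}$. We have $\|Z_{ra}\|\le q^{-3}/2$, so (11) gives
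$$\|N_{ra}V\|\le q^{-3}.\tag{12}$$

The variable $\tau=q^8t$ satisfies $\mathbb E\log\tau=I(X_r;F)$ and $\mathbb E(1/\tau)\le1$. The function $\ln\tau+1/\tau-1$ is nonnegative, and its mean is at most $I(X_r;F)\ln2$. When $\tau>q$, it is at least $\frac12\ln q$. By Markov's inequality,
$$\Pr[\tau>q]\le\frac{2I(X_r;F)}{\log q}.$$
When $\tau\le q$, we have $t/(\kappa+t)\le1/q$. The entries of $X$ are independent, so $\sum_rI(X_r;F)\le I_1$. Lemma 7 now gives
$$\sum_{r,a}\|N_{ra}\Psi\|^2\le\alpha_1,\qquad\alpha_k:=\frac{2I_k}{\log q}+\frac\ell q.\tag{13}$$
Define $N'_{sb}$ for Bob in the same way. These operators satisfy (12) and (13) with $V'$ and $\alpha_2$.

*Step 2: truncation on the pre-shared state.* On $T_1$, define
$$O_a=\sum_rV^\dagger N_{ra}^\dagger N_{ra}V,\qquad O=\sum_aO_a .$$
Define $O'_b$ and $O'$ on $T_2$ similarly. By (12) and (13),
$$0\le O_a\le Lq^{-6},\qquad\langle\Psi_0|O|\Psi_0\rangle\le\alpha_1,$$
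and likewise for Bob.

Let $\Phi_0$ be the projection of $\Psi_0$ onto the joint spectral subspace where $O\le128\alpha_1$ and $O'\le128\alpha_2$. Markov's inequality gives $\|\Psi_0-\Phi_0\|\le1/8$. Put $\Phi=(V\otimes V')\Phi_0$.

Let $\tilde\Gamma$ be $\Gamma$ with $P,P'$ replaced by $N,N'$. The projectors $\Lambda_{rasb}$ are orthogonal, so
$$\|\Gamma-\tilde\Gamma\|\le\max\|P_{ra}\otimes P'_{sb}-N_{ra}\otimes N'_{sb}\|\le2q^{-3}\le\tfrac18 .$$
Thus $\|\tilde\Gamma\Phi\|\ge\frac12-\frac18-\frac18=\frac14$. Expanding the squared norm and then dropping Charlie's projectors yields
$$\frac1{16}\le\sum_{a,b\text{ match}}\langle\Phi_0|O_a\otimes O'_b|\Phi_0\rangle.\tag{14}$$

*Step 3: entanglement cannot align the revealed entries.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The indicator that $a$ matches $b$ equals $1/q+B_{ab}$, where
$$B_{ab}=\frac1q\sum_{y\ne0}\chi(-y)\,\chi\Big(y\sum_ja_jb_j\Big).$$
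Each summand is $q^4$ times a unitary matrix, so $\|B\|\le q^4$.

Put $z=128\sqrt{\alpha_1\alpha_2/q}$. The constant $1/q$ contributes
$$\frac1q\langle\Phi_0|O\otimes O'|\Phi_0\rangle\le z^2$$
to the right side of (14). Since $\sum_aO_a^2\le Lq^{-6}O$, the matrix $B$ contributes at most
$$\|B\|\Big(\sum_a\|O_a\Phi_0\|^2\Big)^{1/2}\Big(\sum_b\|O'_b\Phi_0\|^2\Big)^{1/2}\le q^4\cdot Lq^{-6}\cdot128\sqrt{\alpha_1\alpha_2}=\frac{z\ell}{\sqrt q}.$$
Therefore $\frac1{16}\le z^2+z\ell/\sqrt q$. For large $q$ this forces $z\ge1/5$, that is, $\alpha_1\alpha_2\ge q/640^2$.

Finally, $I_k\le h=8q\ell\log q$, so
$$\alpha_1\alpha_2=\frac{4I_1I_2}{\log^2q}+O(\log^2q).$$
Hence $I_1I_2=\Omega(q\log^2q)=\Omega(h)$. ∎

The set $\{(I_1,I_2)\in\mathbb R_+^2:I_1I_2\ge c_0h\}$ is closed, convex and upward closed. By Lemma 6, it contains $(2Q_1,2Q_2)$ for every $(Q_1,Q_2)\in\mathcal Q_{\rm all}(\omega^{(q)})$. This proves Theorem 4. ∎

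## VIII. Summary and Discussion

### A. Summary

The rectangle of [1] does not extend to mixed targets, even approximately. For sources of equal and large entropy, every shape allowed by time sharing and Schumacher compression occurs to leading order. A single heralded failure flag already turns the two-sender rectangle into a hyperbolic region. Arbitrary shared entanglement can still leave an exponential gap between optimizing one link and optimizing both.

### B. Open directions

With entanglement between the senders, we prove only a sum rate of order $\sqrt h$ for targets whose individual minimum rates are $O(\log h)$. We do not know whether a linear sum rate can be forced in that model, or whether Corollary 2 has an analogue there.

The unassisted region of the lossy repeater is determined only to within one qubit per sender. That gap matters for small sources.

Finally, it is open whether the logarithmic corner rates in Example 1 can be replaced by constants while the unassisted sum rate remains linear in $h$.

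## References

[1] H. Nator and U. Pereg, "Entanglement coordination rates in multi-user networks," arXiv:2403.11893, 2024.

[2] H. Natur and U. Pereg, "Quantum coordination and nonlocal games: Theory and applications," arXiv:2608.09540, 2026.

[3] P. W. Cuff, H. H. Permuter, and T. M. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] G. R. Kurri, V. Ramachandran, S. R. B. Pillai, and V. M. Prabhakaran, "Multiple access channel simulation," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[5] A. Nema, S. Sreekumar, and M. Berta, "One-shot multiple access channel simulation," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[6] D. Gavinsky, J. Kempe, O. Regev, and R. de Wolf, "Bounded-error quantum state identification and exponential separations in communication complexity," *SIAM J. Comput.*, vol. 39, 2009.

[7] R. Jain and H. Klauck, "New results in the simultaneous message passing model via information theoretic techniques," in *Proc. IEEE Conf. Computational Complexity*, 2009.

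[8] M. Tomamichel, C. Schaffner, A. Smith, and R. Renner, "Leftover hashing against quantum side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] C. Hirche, "Quantum Doeblin coefficients: A simple upper bound on contraction coefficients," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[10] R. Kasher and J. Kempe, "Two-source extractors secure against quantum adversaries," *Theory of Computing*, vol. 8, 2012.

[11] R. Jain, J. Radhakrishnan, and P. Sen, "A property of quantum relative entropy with an application to privacy in quantum communication," *J. ACM*, vol. 56, 2009.

[12] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[13] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.

[14] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

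[15] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.
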